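# THE INVERSE EIGENVALUE PROBLEM FOR LINEAR TRANSFORMATIONS RELATIVE TO A LORENTZ CONE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine which sets are cone spectra relative to a single Lorentz cone $K^n$, and which of them determine a symmetric matrix. Every set of $2n-1$ real numbers is the Lorentz spectrum of exactly one symmetric $n\times n$ matrix, up to orthogonal automorphisms of the cone. Every smaller nonempty set also occurs, but never uniquely. For spectra with $2n-1$ elements, the matrix is recovered from a linear integral equation whose Neumann series converges with ratio $1/2$. The entries of its normal form obey a Hölder estimate with the best possible exponent $1/3$, up to a logarithmic factor, and with a constant independent of $n$. Without symmetry, the Lorentz spectra are exactly the nonempty disjoint unions of $k$ points and $q$ nondegenerate compact intervals with $k+6q\le 3n-2$ for odd $n$, and $k+6q\le 3n-3$ for even $n$.

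2020 *Mathematics Subject Classification.* 15A18, 15A29, 65F18, 90C33.

*Key words and phrases.* Lorentz cone, cone spectrum, inverse eigenvalue problem, secular equation.

## 1. INTRODUCTION

Let $K^n:=\{(t,u)\in\mathbb R\times\mathbb R^{n-1}\mid t\ge\|u\|\}$ be the Lorentz cone and let $A$ be a real $n\times n$ matrix. A real number $\lambda$ is a *Lorentz eigenvalue* of $A$ if some $x\ne0$ satisfies

$$x\in K^n,\qquad Ax-\lambda x\in K^n,\qquad \langle x,Ax-\lambda x\rangle=0. \tag{1.1}$$

These numbers form the *Lorentz spectrum* $\sigma(A,K^n)$, which is never empty [13]. Seeger and Torki [14] described it by algebraic systems and found that it is finite for symmetric $A$ but may contain an interval otherwise. The $3\times3$ matrices with an infinite spectrum are listed in [5]. Chen and Pan [6] computed Lorentz eigenvalues by semismooth Newton methods. They also recorded the cardinality bounds $3n-2$ for symmetric matrices and $6n-5$ for general matrices with a finite spectrum. Gajardo and Seeger [8] gave numerical methods for finding a matrix whose cone spectrum contains prescribed numbers.

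We ask here whether a symmetric matrix can be recovered from its Lorentz spectrum. Call $A$ and $\mathrm{diag}(1,U)\,A\,\mathrm{diag}(1,U)^T$ *equivalent* when $U$ is orthogonal. Equivalent matrices have the same Lorentz spectrum, and an equivalence class of symmetric matrices depends on $2n-1$ parameters. The question is suggested by Table 3 of [6], where the largest spectra found for $n=3,4,5$ have $5,7,9$ elements. These are exactly the numbers of parameters.

We prove that any $2n-1$ distinct real numbers form the Lorentz spectrum of exactly one class of symmetric matrices, and that no smaller set determines the class (Theorem 3.3). For spectra of size $2n-1$ we give an explicit inversion formula (Theorem 4.2) and a dimension-free stability estimate (Theorem 4.3). We then characterize the Lorentz spectra of arbitrary real matrices, intervals included (Theorem 5.3). In particular, the bound $6n-5$ is replaced by the sharp one. To our knowledge, neither the uniqueness question nor this characterization has been treated before.

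Several ingredients are known. The bound $2n-1$ for symmetric matrices follows from the count of stationary points in [7] and the remark on interior eigenvalues in [6, Lemma 2.3], and we do not claim it as new. The rational functions in Section 3 uniformize the Riemann surfaces of Angelesco systems [1]. Their existence and uniqueness for given branch points is essentially the real case of the theorem of Kalmykov, Nagy and Sète [10]; we include an elementary proof. See [11] for the numerical computation of related maps. The classical analogue of Theorem 3.3 is the recovery of an arrow matrix from two interlacing spectra [4].

Section 2 reduces (1.1) to a scalar equation. Section 3 treats existence and uniqueness for symmetric matrices, and Section 4 treats reconstruction and stability. Section 5 deals with general matrices, and Section 6 contains final remarks.

We write $m:=n-1$ and $\mathbb C_+:=\{w\mid \operatorname{Im}w>0\}$. The norm $\|\cdot\|$ is Euclidean, and "spectrum" always means Lorentz spectrum. In Sections 3 and 4 we assume $n\ge2$.

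## 2. PRELIMINARIES

Partition $A$ as

$$A=\begin{bmatrix}a&b^T\\ c&D\end{bmatrix},\qquad a\in\mathbb R,\quad b,c\in\mathbb R^m .$$

A *pair at* $\mu\in\mathbb R$ is a couple $(\mu,u)$ with $(\mu I-D)u=c$ and $\|u\|\le1$. Its *slack* and its *value* are

$$s:=\tfrac12(a+b^Tu-\mu),\qquad \lambda:=\mu+s .$$

It is a *boundary pair* if $\|u\|=1$. It is *admissible* if $s=0$, or if it is a boundary pair with $s>0$. The following reduction is that of [14].

**Lemma 2.1.** *The spectrum of $A$ is the set of values of its admissible pairs.*

*Proof.* Normalize $x=(1,u)$ with $\|u\|\le1$. The vectors of $K^n$ orthogonal to $x$ are the vectors $s(1,-u)$ with $s\ge0$, where $s=0$ if $\|u\|<1$. With $\mu=\lambda-s$, the equation $Ax-\lambda x=s(1,-u)$ reads $a+b^Tu=\mu+2s$ and $(\mu I-D)u=c$. $\square$

Let $\chi$ and $\chi_A$ be the monic characteristic polynomials of $D$ and $A$. Define the monic polynomial of degree $2m$

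$$R(\mu):=\chi(\mu)^2-\|\operatorname{adj}(\mu I-D)c\|^2 .$$

With $u(\mu):=(\mu I-D)^{-1}c$, we have

$$1-\|u(\mu)\|^2=\frac{R(\mu)}{\chi(\mu)^2},\qquad g(\mu):=\frac{\mu+a+b^Tu(\mu)}2=\mu-\frac{\chi_A(\mu)}{2\chi(\mu)}. \tag{2.1}$$

Thus, if $\chi(\mu)\neq0$, there is a pair at $\mu$ exactly when $R(\mu)\ge0$. It is unique, its value is $g(\mu)$, and it is a boundary pair exactly when $R(\mu)=0$.

A real zero $\mu$ of $\chi$ can carry a pair only if $c$ lies in the range of $\mu I-D$. We then call $\mu$ a *singular point* of *order* $\gamma:=\dim\ker(\mu I-D)$.

**Lemma 2.2.** *At a singular point $\mu$ of order $\gamma$, the polynomials $\chi(t)$, $\chi_A(t)$ and $\operatorname{adj}(tI-D)c$ vanish to order at least $\gamma$, and $R$ vanishes to order at least $2\gamma$. In particular, every boundary pair lies at a zero of $R$.*

*Proof.* The matrix $[-c,\ \mu I-D]$ has rank $m-\gamma$. Hence $\mu I-D$, $\mu I-A$, and every matrix obtained from $\mu I-D$ by replacing a column with $c$ have corank at least $\gamma$. The determinant of a polynomial matrix vanishes at a point to at least the corank there. Cramer's rule completes the proof. $\square$

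## 3. SYMMETRIC TRANSFORMATIONS WITH A PRESCRIBED SPECTRUM

Let $A$ be symmetric. It is equivalent to a *normal form*, that is, a matrix with $D=\mathrm{diag}(d_1,\dots,d_m)$, $d_1\le\dots\le d_m$, and all $c_i\ge0$. When the $d_i$ are distinct, the normal form is unique.

Any two pairs satisfy $c^Tu'-c^Tu=(\mu-\mu')\langle u,u'\rangle$. This gives identities of a kind familiar from quadratically constrained least squares [9]:

$$\lambda'-\lambda=\tfrac12(\mu'-\mu)(1-\langle u,u'\rangle),\qquad s'-s=-\tfrac12(\mu'-\mu)(1+\langle u,u'\rangle). \tag{3.1}$$

So the value of a pair depends only on $\mu$. It increases strictly with $\mu$, because a unit vector $u$ cannot belong to pairs at two different points. Moreover:

$$\text{if a pair has }s=0\text{ and }\|u\|<1,\text{ then all pairs with }s=0\text{ have the same }\mu. \tag{3.2}$$

By Lemma 2.2, the spectrum therefore has at most $2m+1=2n-1$ elements. We call a symmetric matrix *full* if it attains this bound.

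**Lemma 3.1.** *Let $A$ be a symmetric matrix in normal form.*

**(a)** *If $R$ has $2m$ distinct real zeros $\mu_1<\dots<\mu_{2m}$, then the $d_i$ are distinct, all $c_i>0$, and $\mu_{2i-1}<d_i<\mu_{2i}$.*

**(b)** *$A$ is full if and only if $R$ has $2m$ distinct real zeros and $g(\mu_{2m})>\mu_{2m}$. Its Lorentz eigenvalues, in increasing order, are then $g(\mu_1),\dots,g(\mu_{2m})$ and the unique fixed point of $g$ in $(\mu_{2m},\infty)$.*

*Proof.* (a) The polynomial

$$R=\prod_k(\mu-d_k)^2-\sum_ic_i^2\prod_{k\ne i}(\mu-d_k)^2$$

has a multiple zero at $d_i$ if $c_i=0$ or if $d_i$ is repeated. So neither occurs. The function $\|u(\mu)\|^2=\sum_i c_i^2/(\mu-d_i)^2$ takes the value $1$ exactly once on each of $(-\infty,d_1)$ and $(d_m,\infty)$. By strict convexity it does so at most twice between consecutive poles. The interlacing follows.

(b) Fullness requires $2m$ distinct real zeros of $R$ and $g(\mu_{2m})\ge\mu_{2m}$. If equality held, (3.2) would exclude any further eigenvalue.

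Conversely, suppose the stated conditions hold. By (3.1), all $2m$ boundary pairs have positive slack. On $(\mu_{2m},\infty)$ we have $\|u(\mu)\|<1$ and $0<g'=(1-\|u\|^2)/2<1/2$. So $g$ has exactly one fixed point there, and it is an eigenvalue larger than $g(\mu_{2m})$. $\square$

Put $p_i:=d_i+a$ and

$$G(z):=z+\sum_{i=1}^m\frac{c_i^2}{z-p_i},\qquad\text{so that}\qquad 2g(\mu)=G(\mu+a). \tag{3.3}$$

Let $\Omega\subset\mathbb R^{2m}$ be the open set of $(p,c)$ with $p_1<\dots<p_m$ and all $c_i>0$, for which $G$ has $2m$ real critical points $z_1<\dots<z_{2m}$. Set $w_j:=G(z_j)$. Applying (3.1) with $a=0$ and $D=\mathrm{diag}(p)$ gives

$$0<w_{j+1}-w_j\le2(z_{j+1}-z_j). \tag{3.4}$$

By the Lagrange multiplier rule, the $w_j$ are the stationary values of $\sum_i p_iu_i^2+2c^Tu$ on the unit sphere. Hence $w_1$ and $w_{2m}$ are its minimum and maximum. Evaluating it at the coordinate vectors, at their negatives and at $\pm c/\|c\|$, we obtain

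$$w_1\le p_i\le w_{2m},\qquad 4\|c\|\le w_{2m}-w_1. \tag{3.5}$$

**Proposition 3.2** (cf. [10]). *The map $W:(p,c)\mapsto(w_1,\dots,w_{2m})$ is a diffeomorphism of $\Omega$ onto $\{w_1<\dots<w_{2m}\}$.*

*Proof.* The critical points are simple, so $W$ is smooth. Since $G'(z_j)=0$, a tangent vector $(\dot p,\dot c)$ produces $\dot w_j=\dot G(z_j)$, where

$$\dot G(z)=\sum_i\Big(\frac{2c_i\dot c_i}{z-p_i}+\frac{c_i^2\dot p_i}{(z-p_i)^2}\Big).$$

The numerator of $\dot G$ has degree at most $2m-1$. If all $\dot w_j$ vanish, then $\dot G\equiv0$, and so $(\dot p,\dot c)=0$. Thus $W$ is a local diffeomorphism.

Consider a sequence in $\Omega$ whose image converges in $\{w_1<\dots<w_{2m}\}$. By (3.5) it has a convergent subsequence, and by (3.4) the critical points stay separated. The limiting polynomial $R$, taken with $a=0$, thus has $2m$ distinct real zeros. By Lemma 3.1(a), the limit lies in $\Omega$. Hence $W$ is proper.

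For increasing $p$ and positive $c$, membership in $\Omega$ means that $\sum_i c_i^2/(z-p_i)^2$ drops below $1$ between any two consecutive poles. This property survives shrinking $c$, and it holds for all small $c$, locally uniformly in $p$. So $\Omega$ is nonempty and connected. Therefore $W$ is a connected covering of a convex set, and is a diffeomorphism. $\square$

**Theorem 3.3.** *Let $n\ge2$. A set $S\subset\mathbb R$ is the Lorentz spectrum of a symmetric $n\times n$ matrix if and only if $1\le|S|\le2n-1$. The matrix is unique up to equivalence if and only if $|S|=2n-1$.*

*Proof.* We have already seen that the bounds on $|S|$ are necessary.

Let $S=\{\lambda_1<\dots<\lambda_{2m+1}\}$. By Lemma 3.1 and (3.3), a normal form with spectrum $S$ must satisfy

$$(p,c)=W^{-1}(2\lambda_1,\dots,2\lambda_{2m}),\qquad a=z_*-\lambda_{2m+1},\qquad d_i=p_i-a, \tag{3.6}$$

where $z_*$ is the unique solution of $G(z)=2\lambda_{2m+1}$ in $(z_{2m},\infty)$. This proves uniqueness.

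Conversely, define $A$ by (3.6). Then $\lambda_{2m+1}=z_*-a$ is a fixed point of $g$ to the right of $\mu_{2m}=z_{2m}-a$. Since $g(\mu)-\mu$ is strictly decreasing on $[\mu_{2m},\infty)$, we get $g(\mu_{2m})>\mu_{2m}$. By Lemma 3.1(b), the spectrum of $A$ is $S$.

Now let $|S|=k\le2m$. Choose any list $\lambda_1\le\dots\le\lambda_{2m+1}$ whose set of entries is $S$. Approximate it by strictly increasing lists and take the matrices (3.6). They are bounded, by (3.5) and the inequalities $p_m<z_*<G(z_*)$. Along a subsequence they converge to a symmetric matrix $A$, and their admissible pairs converge to admissible pairs $(\mu_j,u_j)$ of $A$ with values $\lambda_j$. Moreover, $R=\prod_{j\le2m}(\mu-\mu_j)$, and the last pair has zero slack.

Every boundary pair of $A$ lies at some $\mu_j$, and so has the value $\lambda_j$. Every other admissible pair has the value $\lambda_{2m+1}$, by (3.2). Hence the spectrum of $A$ is $S$.

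The class of $A$ determines $R$ and the value at each of its zeros. As $\lambda_{2m+1}=\max S$, it determines the whole list. We thus obtain at least $\binom{2m}{k-1}$ classes, and this number exceeds $1$ for $2\le k\le2m$. For $k=1$, the inequivalent matrices $\lambda I$ and $\mathrm{diag}(\lambda,\lambda+1,\dots,\lambda+1)$ both have spectrum $\{\lambda\}$. $\square$

**Remark 3.4.** The experiments of [6] also use block diagonal matrices on $K^{n_1}\times\dots\times K^{n_r}$. The spectrum of such a matrix is the union of the spectra of its blocks. Hence a set of $N=\sum_i(2n_i-1)$ real numbers is the spectrum of exactly $N!/\prod_i(2n_i-1)!$ symmetric block diagonal matrices, up to equivalence of each block.

## 4. RECONSTRUCTION AND STABILITY RESULTS

Formula (3.6) requires inverting the nonlinear map $W$. We now replace this step by a linear equation. Let $A$ be a full matrix in normal form with spectrum $\lambda_1<\dots<\lambda_{2m+1}$, and put

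$$\Delta_i:=[w_{2i-1},w_{2i}]=[2\lambda_{2i-1},2\lambda_{2i}],\qquad E:=\bigcup_{i=1}^m\Delta_i,\qquad \lambda_*:=\lambda_{2m+1}.$$

We write $\mathcal Hf(x):=\mathrm{p.v.}\!\int f(y)(x-y)^{-1}dy$.

The function $G$ has degree $m+1$, simple poles, and only real critical values. It therefore has $m+1$ inverse branches $Z_0,\dots,Z_m$ on $\mathbb C_+$. We label them so that $Z_0(w)\sim w$ and $Z_i(w)\to p_i$ as $w\to\infty$. They extend continuously to $\mathbb R$, and analytically away from the $w_j$. The connected set $Z_0(\mathbb C_+)$ misses $\mathbb R$, so it lies in $\mathbb C_+$. Define on $\mathbb R$

$$\rho:=\pi^{-1}\operatorname{Im}Z_0\ge0,\qquad \rho_i:=\rho\,\mathbf 1_{\Delta_i}.$$

**Lemma 4.1.** *The function $\rho$ vanishes outside the interior of $E$, and*

$$\mathcal H\rho_i(x)+\mathcal H\rho(x)=x-p_i\qquad(x\in\operatorname{int}\Delta_i), \tag{4.1}$$

$$c_i^2=\int\rho_i,\qquad a=\lambda_*-\mathcal H\rho(2\lambda_*). \tag{4.2}$$

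*Proof.* The function $G$ decreases on $(z_{2i-1},p_i)$ and on $(p_i,z_{2i})$. It therefore maps $(z_{2i-1},z_{2i})$ bijectively, without critical points, onto $(\mathbb R\cup\{\infty\})\setminus\Delta_i$. By analytic continuation from $\infty$, the inverse of this bijection is $Z_i$. So $Z_i$ is real off the interior of $\Delta_i$.

Vieta's formula gives $\sum_{i=0}^mZ_i(w)=w+\sum_i p_i$. Hence $\rho$ vanishes off the interior of $E$, and $\operatorname{Im}Z_i=-\pi\rho_i$ on $\mathbb R$. Reflection and Cauchy's formula now yield

$$Z_i(w)=p_i+F_i(w),\qquad Z_0(w)=w-\sum_iF_i(w),\qquad F_i(w):=\int\frac{\rho_i(y)\,dy}{w-y}.$$

Since $Z_i(w)=p_i+c_i^2/w+O(w^{-2})$ and $z_*=Z_0(2\lambda_*)$, we obtain (4.2).

On the rest of the real line, $G$ is increasing and takes no value in the interior of $E$. A point $x\in\operatorname{int}\Delta_i$ therefore has only the $m-1$ real preimages $Z_k(x)$, $k\ne0,i$, and they are simple. Thus $Z_0(x)$ and $Z_i(x)$ are complex conjugates. Equating their real parts gives (4.1). $\square$

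Relations of the form (4.1) are familiar from Angelesco systems and from random matrices with an external source [1, 3]. We use (4.1) as an equation for $\rho$ in which the intervals are given.

Let $r_i(w):=\sqrt{(w-w_{2i-1})(w-w_{2i})}$ be the branch on $\mathbb C\setminus\Delta_i$ with $r_i(w)\sim w$. For $f\in C(E)$ and $x\in\Delta_i$, define

$$\rho^0(x):=\frac{|r_i(x)|}{2\pi},\qquad \mathcal Pf(x):=\frac1\pi\int_{E\setminus\Delta_i}\frac{|r_i(x)|}{|r_i(y)|}\,\frac{f(y)}{|x-y|}\,dy .$$

Both are explicit in terms of the spectrum. The kernel of $\mathcal P$ is M. Riesz's Poisson kernel of an interval [12].

**Theorem 4.2.** *Let $A$ be a full matrix in normal form. Then $\|\mathcal P\|\le1$ on $C(E)$ and $\rho=\rho^0+\frac12\mathcal P\rho$. Consequently,*

$$\Big\|\rho-\sum_{k=0}^{N}2^{-k}\mathcal P^k\rho^0\Big\|_\infty\le2^{-N}\|\rho^0\|_\infty\qquad(N\ge0).$$

*The entries of $A$ are*

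$$a=\lambda_*-\int_E\frac{\rho(y)\,dy}{2\lambda_*-y},\qquad c_i=\Big(\int_{\Delta_i}\rho\Big)^{1/2},\qquad d_i=\lambda_{2i-1}+\lambda_{2i}-a+\int_{E\setminus\Delta_i}\frac{\rho(y)\,dy}{r_i(y)} .$$

*Proof.* Write $\Delta_i=[\alpha,\beta]$ and let $\alpha<x<\beta$. The substitution $t^2=(y-\alpha)/(y-\beta)$ gives

$$\frac1\pi\int_{\mathbb R\setminus\Delta_i}\frac{|r_i(x)|\,dy}{|r_i(y)|\,|x-y|}=\frac2\pi\int_0^\infty\frac{|r_i(x)|\,dt}{(\beta-x)t^2+(x-\alpha)}=1 .$$

Hence $\|\mathcal P\|\le1$. Next consider

$$\Phi(w):=F_i(w)-\frac{w-p_i-r_i(w)}2+\int_{E\setminus\Delta_i}\frac{1-r_i(w)/r_i(y)}{2(w-y)}\,\rho(y)\,dy .$$

The singularity at $w=y$ is removable. So $\Phi$ is bounded and holomorphic on $\mathbb C\setminus\Delta_i$, with continuous boundary values on both sides of $\Delta_i$.

The two boundary values of $r_i$ are opposite. By (4.1), so are those of $\Phi$. Thus $\Phi^2$ extends to a bounded entire function. It follows that $\Phi$ is constant, and the constant must be zero.

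Taking the imaginary part of $\Phi=0$ on the upper side of $\Delta_i$, and using $r_i(y)(y-x)>0$, gives $\rho=\rho^0+\frac12\mathcal P\rho$. Letting $w\to\infty$ gives

$$p_i=\frac{\alpha+\beta}2+\int_{E\setminus\Delta_i}\frac{\rho}{r_i}.$$

The remaining assertions follow from (4.2) and the Neumann series. $\square$

**Theorem 4.3.** *Let $A$ and $\hat A$ be full $n\times n$ matrices in normal form whose spectra lie in a common interval of length $L$. Let $\delta:=\max_j|\lambda_j-\hat\lambda_j|>0$, where both spectra are listed in increasing order. Then*

$$\max_{i,j}|A_{ij}-\hat A_{ij}|\le C\,L^{2/3}\delta^{1/3}\log(eL/\delta)$$

*with an absolute constant $C$. The exponent $1/3$ cannot be increased, already for $n=4$.*

*Proof.* After a shift and a scaling, both spectra lie in $[0,1]$ and $L=1$. Then $E\subset[0,2]$, and $\|c\|\le1/2$ by (3.5).

*Step 1: Hölder continuity of $\rho$.* The estimate we need is of the type found by Biane [2]. Take distinct $w,w'\in\mathbb C_+$ and put

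$$z=Z_0(w),\quad z'=Z_0(w'),\quad v_i=\frac{c_i}{z-p_i},\quad v_i'=\frac{c_i}{z'-p_i}.$$

From $\operatorname{Im}w=(1-\|v\|^2)\operatorname{Im}z$ we get $\|v\|<1$, and likewise $\|v'\|<1$. Also

$$\frac{w-w'}{z-z'}=1-\sum_iv_iv_i' .$$

If $\sum_i|v_iv_i'|\le1/2$, then $|z-z'|\le2|w-w'|$. Otherwise the Cauchy–Schwarz inequality gives $\sum_i|v_iv_i'|^2/c_i^2\ge1/(4\|c\|^2)\ge1$, so that

$$\operatorname{Re}\Big(1-\sum_iv_iv_i'\Big)\ge\frac12\big\|v-\overline{v'}\big\|^2=\frac{|z-\overline{z'}|^2}2\sum_i\frac{|v_iv_i'|^2}{c_i^2}\ge\frac{|z-z'|^2}2 .$$

In both cases $|z-z'|\le4|w-w'|^{1/3}$ whenever $|w-w'|\le2$. Since $\rho$ vanishes outside $(0,2)$, it follows that

$$|\rho(x)-\rho(x')|\le2|x-x'|^{1/3}\qquad(x,x'\in\mathbb R). \tag{4.3}$$

The same bound holds for each $\rho_i$, because $\rho$ vanishes at the endpoints of $\Delta_i$.

*Step 2: a maximum principle.* Put $\eta:=2(2\delta)^{1/3}$, $f:=\rho-\hat\rho$ and $f_i:=\rho_i-\hat\rho_i$. Let $M$ be the largest value taken by any of $f,f_1,\dots,f_m$, and let it be attained at $x$.

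Suppose that $M>\eta$. Then $\rho(x)>\eta$. By (4.3), $x$ lies in some $\Delta_i$, at a distance greater than $2\delta$ from its endpoints. Hence $x\in\operatorname{int}\hat\Delta_i$ as well. It follows that $f_k(x)=0$ for $k\ne i$, and that $f(x)=f_i(x)=M$.

So $h:=f+f_i$ has a positive global maximum at $x$. This function is continuous, has compact support, and is smooth near $x$. Therefore

$$(\mathcal Hh)'(x)=\int\frac{h(x)-h(y)}{(x-y)^2}\,dy>0 .$$

But $\mathcal Hh=\hat p_i-p_i$ near $x$, by (4.1). This is a contradiction. Interchanging $A$ and $\hat A$, we conclude that $|f|\le\eta$ and $|f_i|\le\eta$ everywhere.

*Step 3: the entries.* Theorem 4.2 gives $\rho\ge\rho^0$, so $c_i\ge|\Delta_i|/4$. Step 2 gives $|c_i^2-\hat c_i^2|\le\eta(|\Delta_i|+|\hat\Delta_i|)$. Hence $|c_i-\hat c_i|\le4\eta$.

Let $x,\hat x\in[0,2]$ with $|x-\hat x|\le2\delta$, and put $\theta(t):=\rho(x-t)-\hat\rho(\hat x-t)$. Then $|\theta|\le2\eta$, and $|\theta(t)-\theta(-t)|\le4(2t)^{1/3}$ for $t>0$. Splitting the integral at $t=\delta$, we obtain

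$$|\mathcal H\rho(x)-\mathcal H\hat\rho(\hat x)|=\Big|\int_0^2\frac{\theta(t)-\theta(-t)}t\,dt\Big|\le C\delta^{1/3}\log(e/\delta).$$

The same holds for $\rho_i$ and $\hat\rho_i$. Taking $x,\hat x$ to be the midpoints of $\Delta_i,\hat\Delta_i$ and using (4.1) bounds $|p_i-\hat p_i|$. Taking $x=2\lambda_*$, $\hat x=2\hat\lambda_*$ and using (4.2) bounds $|a-\hat a|$. Since $d_i=p_i-a$, the estimate follows.

*Step 4: the exponent.* For small $\varepsilon>0$, let

$$G_0(z):=z+\frac{1-\varepsilon^2}2\Big(\frac1{z+1}+\frac1{z-1}\Big)=\frac{z(\varepsilon^2-z^2)}{1-z^2}.$$

This function has four real critical points, asymptotic to $\pm\varepsilon/\sqrt3$ and $\pm\sqrt3$, and $G_0'>0$ on $[0,\varepsilon/2]$.

Add the term $\tau^2/(z-p_2)$, once with $p_2=0$ and once with $p_2=\varepsilon/2$. For small $\tau>0$, both functions define points of $\Omega$ with $m=3$. As $\tau\to0$, their two middle critical values tend to $G_0(p_2)=O(\varepsilon^3)$, and the other four tend to those of $G_0$.

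Complete both spectra by $\lambda_7=2$. For sufficiently small $\tau$ we obtain two full matrices with $L=O(1)$ and $\delta=O(\varepsilon^3)$, whose values of $a+d_2$ differ by $\varepsilon/2$. $\square$

## 5. GENERAL TRANSFORMATIONS WITH A PRESCRIBED SPECTRUM

We now drop symmetry. Put $M(n):=3n-2$ for odd $n$, and $M(n):=3n-3$ for even $n$. A set has *type* $(k,q)$ if it is a disjoint union of $k$ points and $q$ nondegenerate compact intervals.

**Proposition 5.1.** *The spectrum of any real $n\times n$ matrix has a type $(k,q)$ with $k+6q\le M(n)$.*

*Proof.* Call a singular point *thick* if its order is at least $2$, and let $q'$ be the number of thick points.

At a thick point $\mu$, the vectors $u$ of the pairs form a set $B$ that is empty, a point, or a ball of dimension at least $2$. In the last case the affine function $s$ has the same range on $B$ as on its relative boundary, so the admissible values form the set $\mu+(s(B)\cap[0,\infty))$. In every case, a thick point contributes at most one compact interval, possibly degenerate.

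Let $N_0$ be the number of non-thick points carrying a pair with $s=0$. Such points are zeros of $\chi_A$. Let $N_+$ be the number of boundary pairs with $s>0$ at non-thick points. A nonsingular zero of $R$ carries at most one boundary pair. A singular point of order $1$ carries at most two, and is a multiple zero of $R$. Lemma 2.2 therefore gives

$$N_0\le n-2q',\qquad N_+\le2m-4q'. \tag{5.1}$$

Thus the spectrum has a type $(k,q)$ with $q\le q'$ and $k+q\le q'+N_0+N_+$. Consequently

$$k+6q\le 6q'+N_0+N_+\le3n-2 .$$

It remains to show that equality in both parts of (5.1) forces $n$ to be odd. Equality means the following.

- At each thick point, $\chi_A$ and $R$ vanish to orders exactly $2$ and $4$.
- The other zeros of $\chi_A$ are real and simple, and each carries a pair with $s=0$.
- Each other zero of $R$ carries as many boundary pairs with $s>0$ as its multiplicity.

At a singular point of order $1$, the pairs would then form a segment on which the affine function $s$ is positive at both ends and vanishes somewhere. This is impossible, so all singular points are thick.

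Let $Y$ be the closure of $\{\mu\mid\chi(\mu)\ne0,\ R(\mu)\ge0\}$. The rational function $u(\mu)$ has no pole on $Y$, and neither does $s(\mu):=g(\mu)-\mu=-\chi_A/(2\chi)$. By continuity, every zero of $\chi$ in $Y$ is singular, hence thick.

At a thick point of $Y$, the polynomial $\chi$ vanishes to order exactly $2$, since otherwise $R/\chi^2$ would have a pole. So $R/\chi^2$ and $s$ are both nonzero there. Such a point is neither an endpoint of a component of $Y$ nor a zero of $s$.

It follows that $s>0$ at all finite endpoints of the components of $Y$, and that $s$ has exactly $n-2q'$ zeros in $Y$, all simple. The set $Y$ contains all $\mu$ of large modulus, and $s\to\mp\infty$ as $\mu\to\pm\infty$. The component unbounded to the right therefore contains an odd number of zeros, and every other component contains an even number. Hence $n$ is odd. $\square$

For the converse, we first realize the isolated points, in a way that allows intervals to be attached afterwards.

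**Proposition 5.2.** *Let $F$ be a nonempty finite set, and let $n$ be the least positive integer with $|F|\le M(n)$. Let $I_l=[\alpha_l,\beta_l]$ be finitely many intervals with midpoints $t_l$, disjoint from $F$ if $|F|>1$. Then there are an $n\times n$ matrix with spectrum $F$ and numbers $\nu_l$ with $R(\nu_l)>0$ such that, for each $l$, either*

$$\text{(i)}\ \ \nu_l\le\alpha_l,\ \ g(\nu_l)=t_l,\qquad\text{or}\qquad\text{(ii)}\ \ \nu_l=\alpha_l,\ \ g(\nu_l)\le t_l .$$

*Proof.* *Case $n=1$.* Here $F=\{a\}$, $R=\chi=1$ and $g(\mu)=(\mu+a)/2$. Take $\nu_l=\min\{\alpha_l,2t_l-a\}$.

*Case $n=2$.* List $F$ as $\lambda_1<\lambda_2\le\lambda_3$. With $f_\pm=(1,\pm1)$, define $A$ by

$$Af_+=\lambda_1f_++s_+f_-,\qquad Af_-=\lambda_2f_-+s_-f_+,$$

where $s_->0$ and $s_+s_-=(\lambda_3-\lambda_1)(\lambda_3-\lambda_2)$.

The two boundary pairs lie at $\mu_+=\lambda_1-s_+$ and $\mu_-=\lambda_2-s_-$. They are admissible, with values $\lambda_1$ and $\lambda_2$. In the basis $f_\pm$ of generators of $K^2$, the matrix has nonnegative off-diagonal entries and largest eigenvalue $\lambda_3$. By the Perron–Frobenius theorem, $\lambda_3$ has an eigenvector in $K^2$, and no other eigenvalue has an interior one. So the spectrum is $F$.

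Take $s_-$ so large that $\mu_-$ is less than $\mu_+$ and all the $\alpha_l$. Then $R>0$ off $[\mu_-,\mu_+]$. If $t_l<\lambda_2$, the intermediate value theorem on $(-\infty,\mu_-)$ gives (i). Otherwise $\alpha_l>\lambda_2>\mu_+$. In that case either (ii) holds, or the intermediate value theorem on $(\mu_+,\alpha_l)$ gives (i).

*Case $n\ge3$.* Write $m=2h+\epsilon$ with $h\geq1$ and $\epsilon\in\{0,1\}$, so that $M(n)=6h+1+2\epsilon$. Note that $|F|\ge4$. If $\epsilon=1$, set aside the two smallest elements $y_1<y_2$ of $F$. List the remaining elements, with repetitions if necessary, as $x_1,\dots,x_{4h},\xi_1,\dots,\xi_{2h+1}$.

By homogeneity, it suffices to treat the sets $\tau F$ and $\tau I_l$ for one small $\tau>0$. We construct $g$, $\chi$ and $R$ first, and then the matrix. Put

$$\chi_0(\mu):=\big((\mu+1)^2+\kappa\big)^h,\qquad g(\mu):=\mu-\frac{\prod_j(\mu-\tau\xi_j)}{2\chi_0(\mu)},$$

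where $\kappa$ is close to $\kappa_0:=2^{-1/h}$.

For $\tau=0$, the nonzero real zeros of $g$ are the solutions of $(\mu+1)^2+\kappa=\kappa_0\mu^2$. For $\kappa=\kappa_0$ these are the simple zeros $-1$ and $\mu^\circ:=-(1+\kappa_0)/(1-\kappa_0)$. Hence, for $(y,\tau,\kappa)$ near $(0,0,\kappa_0)$, the equation $g(\mu)=y$ has smooth solutions $\varphi(y,\tau,\kappa)$ near $-1$ and $\psi(y,\tau,\kappa)$ near $\mu^\circ$. Both are strictly monotone in $y$.

We have $\partial_\kappa\varphi(0,0,\kappa_0)=-1/(2\kappa_0)\ne0$. By the implicit function theorem, we can choose $\kappa=\kappa(\tau)\to\kappa_0$ so that the points $\varphi_j:=\varphi(\tau x_j,\tau,\kappa)$ have sum $-4h$.

Let $R_0:=\prod_{j=1}^{4h}(\mu-\varphi_j)$. Then $\chi_0^2-R_0$ has degree at most $4h-2$, and as $\tau\to0$ it tends coefficientwise to

$$\big((\mu+1)^2+\kappa_0\big)^{2h}-(\mu+1)^{4h}.$$

This limit is positive on $\mathbb R$ and has degree exactly $4h-2$. The same is therefore true of $\chi_0^2-R_0$ for small $\tau$.

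If $\epsilon=0$, put $\chi:=\chi_0$ and $R:=R_0$. If $\epsilon=1$, write the two points $\varphi(\tau y_i,\tau,\kappa)$ as $d\pm\theta$ with $\theta>0$, and put

$$\chi:=(\mu-d)\chi_0,\qquad R:=\big((\mu-d)^2-\theta^2\big)R_0 .$$

Then $\chi^2-R=(\mu-d)^2(\chi_0^2-R_0)+\theta^2R_0$, which is positive wherever $R_0>0$. This includes $[d-\theta,d+\theta]$, since all $4h$ zeros of $R_0$ lie on one side of that interval. Where $R_0\le0$, we consequently have $R\le0<\chi^2$. For both values of $\epsilon$, then, $\chi^2-R$ is positive on $\mathbb R$ and has degree exactly $2m-2$.

Let $v(\mu):=(1,\mu,\dots,\mu^{m-1})^T$. For small $\eta>0$, the polynomial $\chi^2-R-\eta\|v\|^2$ is nonnegative, hence a sum of squares. So $\chi^2-R=\|Tv\|^2$ for some invertible matrix $T$.

Let $C_\chi$ be the companion matrix with $(\mu I-C_\chi)v(\mu)=\chi(\mu)e$, where $e=(0,\dots,0,1)^T$. Set $D:=TC_\chi T^{-1}$ and $c:=Te$. Then $\operatorname{adj}(\mu I-D)c=Tv(\mu)$, so $\chi$ and $R$ are the polynomials of Section 2. As $Tv$ never vanishes, there are no singular points. Finally, $2g-\mu$ is a constant plus a strictly proper fraction with denominator $\chi$. It can thus be written as $a+b^TTv/\chi$, which defines $a$ and $b$.

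The boundary pairs of this matrix lie near $-1$. Their values are the $\tau x_j$, together with $\tau y_1,\tau y_2$ if $\epsilon=1$, and their slacks are close to $1$. The fixed points of $g$ are the $\tau\xi_j$, where $R>0$. So the spectrum is $\tau F$. The numbers $\nu_l:=\psi(\tau t_l,\tau,\kappa)$ are close to $\mu^\circ<-1$. They satisfy $R(\nu_l)>0$ and condition (i) for the intervals $\tau I_l$. $\square$

**Theorem 5.3.** *A set $S\subset\mathbb R$ is the Lorentz spectrum of a real $n\times n$ matrix if and only if it is nonempty and has a type $(k,q)$ with $k+6q\le M(n)$.*

*Proof.* Necessity follows from [13] and Proposition 5.1.

For sufficiency, let $I_1,\dots,I_q$ be the intervals of $S$, and let $F$ be its set of isolated points. If there are none, take $F=\{\alpha_1\}$. We have $n-2q\ge1$ and $|F|\le M(n)-6q=M(n-2q)$. Proposition 5.2 therefore gives a matrix of order at most $n-2q$ with spectrum $F$, together with numbers $\nu_l$. Since $R(\nu_l)>0$, we have $\chi(\nu_l)\neq0$ and $\|u(\nu_l)\|<1$.

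The $\nu_l$ are distinct. Indeed, suppose that $\nu_l=\nu_j$ with $I_l$ to the left of $I_j$. Then $\nu_j\le\alpha_l<\alpha_j$, so (i) holds for $j$. This gives $g(\nu_j)=t_j>t_l\ge g(\nu_l)$, a contradiction.

Replace $D$ by $\mathrm{diag}(D,\nu_1,\nu_1,\dots,\nu_q,\nu_q)$, $c$ by $(c,0)$, and $b$ by $(b,b_1,\dots,b_q)$, where $b_l\in\mathbb R^2$ satisfies

$$\tfrac12\|b_l\|\sqrt{1-\|u(\nu_l)\|^2}=\beta_l-g(\nu_l).$$

The old pairs persist, and new pairs appear only at the $\nu_l$. The admissible values at $\nu_l$ form the set

$$[\,2g(\nu_l)-\beta_l,\ \beta_l\,]\cap[\nu_l,\infty),$$

which equals $I_l$ under either (i) or (ii). Hence the enlarged matrix has spectrum $S$.

If its order is less than $n$, append to $D$ diagonal entries larger than $|a|+\|b\|$, and append zeros to $b$ and $c$. All additional pairs have negative slack, so the spectrum does not change. $\square$

## 6. CONCLUSIONS

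For a single Lorentz cone, we characterized the spectra of symmetric matrices and of general matrices. In both cases, only the numbers of points and intervals are restricted, and their positions are arbitrary. A symmetric matrix is determined, among symmetric matrices and up to equivalence, exactly when it has $2n-1$ Lorentz eigenvalues. It can then be reconstructed by a linear iteration whose contraction factor is at most $1/2$, whatever the dimension and the spacing of the eigenvalues.

We do not know whether the logarithm in Theorem 4.3 can be removed. For products of Lorentz cones, our results cover only block diagonal matrices, and we leave the inverse problem with coupled blocks open.
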